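# POINTWISE RESIDUAL METHOD WITH RESTARTS AND THE EXACT DEGREE OF DISCONTINUITY OF LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method that announces error bounds for ill-posed linear programming problems, while the data become more accurate, must sometimes withdraw them. We find how many such revisions are unavoidable in the worst case. With $p$ inequality constraints and $n$ nonnegative variables, deciding whether a problem is solvable, infeasible or unbounded takes exactly $N=pn+p+n$ revisions, one for each coefficient. A pointwise residual method with restarts attains this number and also approximates primal and dual solutions or a certificate of insolubility. For problems known to be solvable, the optimal value takes exactly $pn$ revisions and, if $p,n\ge2$, a pair of solutions takes between $N-6$ and $N$. The final error bounds are true and linear in the data error. Our constant in them is very large at the least number of revisions. With $O(N\log N)$ revisions, it is polynomial in the dimensions, the least solution norm and a circuit condition number.

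2020 *Mathematics subject classification*: primary 90C05; secondary 90C31, 03D78.

*Keywords and phrases*: ill-posed linear programming, approximate data, pointwise residual method, a posteriori error bounds, degree of discontinuity.

## 1. Introduction

Algorithms for linear programming (LP), from the simplex method to the recent strongly polynomial methods (see [17] and the references there), take the coefficients to be exact. If the primal and dual constraints are regular, the effect of small errors is covered by the perturbation theory of Robinson [11] and Renegar [10]. Otherwise an arbitrarily small error may change the optimal value by a large amount or destroy solvability.

Regularization methods [13, 14] give convergent approximations in the irregular case too. The pointwise residual method of Ivanitskiy, Ejov and Vasilyev [8] needs one auxiliary LP problem, and its error has the order of the error in the data. The estimate contains a constant $M$ coming from Hoffman's inequality [7], and the authors end by asking for an accurate estimate of it. Without such an estimate, the user cannot tell how many computed digits are correct.

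A guaranteed error bound that tends to zero cannot be obtained from approximate data alone, because the problem is discontinuous. Strong forms of this obstruction are given by Bastounis, Hansen and Vlačić [2]. One may still announce a bound and revise it when better data contradict it. Counting revisions goes back to Putnam [9]. Hertling [6] and Ziegler [15] studied the corresponding degrees of discontinuity of problems with real data. Ziegler [16] also counted the a priori classes on which a problem becomes continuous, and showed that for singular homogeneous linear equations the classification by rank cannot be improved. We know of no earlier determination of either number for LP.

In this paper, we determine the least number of revisions for LP. First, we show that every one of the $N=pn+p+n$ coefficients can force a revision on any method. Secondly, we add a restart rule to the pointwise residual method. It produces its own constant $M$ and changes it at most $N$ times, however badly the problem is conditioned. Thirdly, we show that exactly $pn+1$ a priori classes are needed to make the least norm of a primal–dual solution locally bounded. For linear equations, the rank achieves this with $\min\{p,n\}+1$ classes.

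An upper bound equal to the dimension of the data space is to be expected from the stratification of semialgebraic sets [3], which we use for the a priori classes. The residual method attains this bound without searching for strata. Its refinement step is related to iterative refinement [5]. Lemma 3.1 adapts the usual derivation of Hoffman-type bounds from elementary vectors [4, 12]. Lemma 3.2 is a quantitative form of the inequality between the rank of a valuation and the transcendence degree [1], proved by the pigeonhole argument of Siegel's lemma.

## 2. Pointwise residual method with restarts

Throughout, $p,n\ge1$ and the primal and dual problems are

$$\langle c,u\rangle\to\inf,\qquad Bu\le d,\quad u\in R^n_+,\tag{2.1}$$

$$-\langle d,v\rangle\to\sup,\qquad -B^Tv\le c,\quad v\in R^p_+.\tag{2.2}$$

The data $D=(B,d,c)$ form a point of $R^N$, where $N=pn+p+n$. Multiplying $D$ by a positive number changes neither the feasible sets nor the solutions, so we assume that $\|D\|_\infty\le1$. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm. A scalar added to or compared with a vector is applied to each component.

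By duality and Farkas's lemma, exactly one of the following systems has a nonnegative solution:

$$\begin{aligned}
\sigma=1:&\quad Bu\le d,\quad -B^Tv\le c,\quad \langle c,u\rangle+\langle d,v\rangle\le0;\\
\sigma=2:&\quad -B^Tv\le0,\quad \langle d,v\rangle\le-1;\\
\sigma=3:&\quad Bu\le d,\quad By\le0,\quad \langle c,y\rangle\le-1.
\end{aligned}\tag{2.3}$$

Its number is the *status* of (2.1): solvable, infeasible or unbounded, respectively. Write system $\sigma$ as $G^\sigma w\le h^\sigma$, and let $W^\sigma$ be its set of nonnegative solutions. Each system has at most $l=p+2n$ unknowns and coefficients in $[-1,1]$. We say that $w\ge0$ has *residual at most* $\alpha\ge0$ in this system if $G^\sigma w\le h^\sigma+\alpha$. Let $f_*$ be the least norm of a point of the nonempty set $W^\sigma$, and let $\varphi_*$ be the optimal value of (2.1).

We consider four tasks.

- **(T1)** For arbitrary data, find the status.
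- **(T2)** For arbitrary data, find the status $\sigma$ and a point of $W^\sigma$.
- **(T3)** For solvable data, find $\varphi_*$.
- **(T4)** For solvable data, find a point of $W^1$, that is, solutions of (2.1) and (2.2).

Answers with different statuses are regarded as infinitely far apart.

A *stream* for $D$ is a sequence $D_t=(B_t,d_t,c_t)$ such that

$$\|D_t-D\|_\infty\le\delta_t=2^{-t},\qquad t=0,1,\ldots.\tag{2.4}$$

A *method* is any rule that assigns to $D_0,\ldots,D_t$ a closed ball $E_t$ in the space of answers. The centre is an approximate answer and the radius is the announced error bound. The method may also be *silent*, in which case $E_t$ is the whole space. A *revision* occurs at time $t$ if $E_t\not\subseteq E_{t-1}$.

A method is *correct* if, on every stream for data admitted by the task, it makes finitely many revisions, the radii tend to zero and the centres tend to a correct answer. All its announcements from the last revision onwards are then true. The *degree* of a task is the least $k$ for which some correct method never makes more than $k$ revisions.

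**THEOREM 2.1.** *Tasks* (T1) *and* (T2) *have degree exactly $N=pn+p+n$. Task* (T3) *has degree exactly $pn$. The degree of* (T4) *lies between $pn$ and $N$, and is at least $N-6$ if $p,n\ge2$.*

The next statement measures the a priori information that makes the problem stable. The subsets in it are arbitrary and carry the relative topology.

**THEOREM 2.2.** *Consider finite coverings of the set of solvable data.*

(a) *The least number of subsets on each of which $f_*$ is locally bounded is $pn+1$.*

(b) *The least number of subsets on each of which a point of $W^1$ can be chosen continuously lies between $pn+1$ and $N+1$.*

Since $N+1\le2(pn+1)$, part (b) determines the necessary information to within one bit.

We now describe the methods. Form $G_t^\sigma,h_t^\sigma$ from $D_t$ and put

$$W_t^\sigma=\{w\ge0\mid G_t^\sigma w\le h_t^\sigma+2\delta_t(1+\|w\|)\}.$$

This polyhedron is the pointwise residual set of [8], applied to (2.3) with the error level $2\delta_t$ in every entry. By (2.4),

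$$w\text{ has residual at most }\delta_t\ \Longrightarrow\ w\in W_t^\sigma,\tag{2.5}$$

$$w\in W_t^\sigma\ \Longrightarrow\ w\text{ has residual at most }3\delta_t(1+\|w\|).\tag{2.6}$$

Both methods work in stages and have an integer parameter $q$. Put $k_0=\lceil\log_2(24l^2)\rceil$.

**Method A** (task (T2)). A stage has a starting time $\tau$ and a lower limit $\underline k$. The first stage has $\tau=0$ and $\underline k=k_0$. Each later stage also inherits a status and a point $a$.

1. *Search.* For $k=\underline k,\underline k+1,\ldots$, at time $s=\tau+qk$, look for a status $\sigma$ and a point $w_s\in W_s^\sigma$ with
$$\begin{cases}\|w_s-a\|\le2^k\delta_\tau&\text{if }\sigma\text{ is the inherited status},\\ \|w_s\|\le2^k&\text{otherwise}.\end{cases}\tag{2.7}$$
Remain silent until the first success. Call the successful $k$ the *exponent* of the stage and put $M=2^{qk}$. Announce $\sigma$ and $w_s$ with the error bound $M\delta_s$.
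2. *Refinement.* For $t=s+1,s+2,\ldots$, find $w_t\in W_t^\sigma$ with $\|w_t-w_{t-1}\|\le M\delta_t$. Announce $\sigma$ and $w_t$ with the error bound $M\delta_t$.
3. *Restart.* If no such $w_t$ exists, begin a new stage with $\tau=t$ and $\underline k=qk$. It inherits $\sigma$ and $a=w_{t-1}$.

**Method B** (task (T3)). At each time $t$, find a point $w_t=(u_t,v_t)$ of least norm in $W_t^1$, as in [8]. The first stage has the starting time $\tau=k_0$.

1. *Search.* Remain silent until the first time $qk$, with $k\ge\tau$ an integer, at which $\|w_{qk}\|\le2^k$. Call $k$ the *exponent* of the stage and put $R=2^{qk}$.
2. *Refinement.* From then on, while $\|w_t\|\le R$, announce $\langle c_t,u_t\rangle$ with the error bound $40R^2\delta_t$.
3. *Restart.* As soon as $\|w_t\|>R$, begin a new stage with $\tau=t$.

At each time, Method A solves at most three LP problems and Method B solves one. Each of these problems has $O(p+n)$ variables and constraints.

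## 3. Estimation of the number of revisions

We show that every restart reveals a quotient of minors of the exact data on a new scale, and that there are few such scales.

Let $G$ be a matrix with entries in $[-1,1]$ and at most $l$ columns. An *elementary vector* is a nonzero vector of the subspace $\{(x,Gx)\}$ with minimal support. We normalize it to have maximum norm one. Every vector of the subspace is a nonnegative combination of at most $l$ elementary vectors that *conform* to it, that is, whose nonzero components have the signs of its own components [12].

Let $\Lambda(G)$ be the set of absolute values of nonzero components of elementary vectors. By Cramer's rule, each of these numbers is the absolute value of a quotient of two minors of $G$, the empty minor being $1$. The number $\kappa(G)=1/\min\Lambda(G)$ is known as the circuit imbalance [4]. Put $\kappa=\max_\sigma\kappa(G^\sigma)$.

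**LEMMA 3.1.** *Let $\alpha>0$ and $0\le\beta'<\beta$, and suppose that $\Lambda(G)\cap(\beta',\beta)=\varnothing$. For every $x$ there is a vector $y$ with $\|y\|\le l^2\alpha/\beta$ such that:*

(i) *each component of $(y,Gy)$ lies between zero and the same component of $(x,Gx)$;*

(ii) *for each row $i$, either $|(Gy)_i|\ge\alpha$ or $|(Gx-Gy)_i|\le l\beta'\|x\|$.*

*If, moreover, $x=w-a$, where $a,w\ge0$, $Ga\le h+\alpha$ and $Gw\le h+\alpha'$ with $\alpha'\ge0$, then $z=a+y$ satisfies*

$$z\ge0,\qquad \|z-a\|\le l^2\alpha/\beta,\qquad Gz\le h+\alpha'+l\beta'\|w-a\|.\tag{3.1}$$

PROOF. Take a conforming decomposition $(x,Gx)=\sum_\nu\lambda_\nu(x_\nu,Gx_\nu)$ with at most $l$ terms. There is no cancellation, so $\lambda_\nu\le\|(x,Gx)\|_\infty\le\|x\|$. Put

$$y=\sum_\nu\min\{\lambda_\nu,\alpha/\beta\}\,x_\nu.$$

The bound on $\|y\|$ and property (i) follow at once. If $|(Gx_\nu)_i|\ge\beta$ for some $\nu$ with $\lambda_\nu>\alpha/\beta$, then $|(Gy)_i|\ge\alpha$. Otherwise $|(Gx_\nu)_i|\le\beta'$ for all such $\nu$, which gives the second alternative in (ii).

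By (i), each component of $z$ lies between those of $a$ and $w$, so $z\ge0$. If $(Gx)_i\ge0$, then $(Gz)_i\le(Gw)_i$. If $(Gx)_i<0$, then by (ii) either $(Gz)_i\le(Ga)_i-\alpha\le h_i$ or $(Gz)_i\le(Gw)_i+l\beta'\|x\|$. This proves (3.1). □

Let $\mathcal P_m$ be the set of integer polynomials in $m$ variables that have degree at most two in each variable and whose coefficients have absolute sum at most $4^m$. Each coefficient of $D$ occurs at most twice in $G^\sigma$, and the other entries are zero. Different terms in the expansion of a minor use different subsets of these at most $2N$ positions. Hence all minors of the matrices $G^\sigma$ belong to $\mathcal P_N$. Likewise, the minors of $B$ and $-B^T$ belong to $\mathcal P_{pn}$.

**LEMMA 3.2.** *Let the integers $m,r\ge1$ and $K\ge2$ satisfy*

$$K^{r-m}\ge(2r)^{m+2}.\tag{3.2}$$

*There are no point $\xi\in R^m$ and polynomials $P_j,Q_j\in\mathcal P_m$, $j=1,\ldots,r$, all nonzero at $\xi$, for which the numbers $\gamma_j=-\log_2|P_j(\xi)/Q_j(\xi)|$ satisfy*

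$$\gamma_1\ge K,\qquad \gamma_{j+1}\ge K\gamma_j\quad(1\le j<r).\tag{3.3}$$

PROOF. Suppose that they exist. For $e\in\{0,\ldots,K-1\}^r$ put

$$\Pi_e=\prod_{j=1}^rP_j^{e_j}Q_j^{K-1-e_j}.$$

If $j$ is the last position in which $e$ and $e'$ differ, then (3.3) gives

$$\Big|\sum_i(e_i-e_i')\gamma_i\Big|\ge\gamma_j-\sum_{i<j}(K-1)\gamma_i\ge\gamma_j-\sum_{i<j}(\gamma_{i+1}-\gamma_i)=\gamma_1\ge K.$$

Thus any two of the positive numbers $|\Pi_e(\xi)|$ differ by a factor of at least $2^K$.

Consider the $2^{K\cdot K^r}$ linear combinations of the $\Pi_e$ with coefficients in $\{0,\ldots,2^K-1\}$. They have degree at most $2r(K-1)$ in each variable, so together they involve at most $(2rK)^m$ monomials. By (3.2), $m\le r-1$. Hence the coefficient of a given monomial takes at most

$$2^{K+1}K^r4^{mrK}\le2^{K(1+r+2mr)}\le2^{2r^2K}$$

values. Again by (3.2), $2r^2(2rK)^m<K^r$, so two of the combinations are the same polynomial. Subtraction gives an identity

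$$\sum_e\mu_e\Pi_e=0$$

with integers $|\mu_e|\le2^K-1$, not all zero.

Evaluate it at $\xi$, and let $H$ be the largest $|\Pi_e(\xi)|$ with $\mu_e\ne0$. The corresponding term has absolute value at least $H$. The other terms have absolute sum less than $(2^K-1)H\sum_{i\ge1}2^{-Ki}=H$. This is a contradiction. □

Condition (3.2) holds for each of the choices

$$\begin{aligned}
&r=m+1,&&K=(2m+2)^{m+2};\\
&r=2m+2,&&K=4m+4;\\
&\text{a suitable }r=O(m\log(m+1)),\quad&&K=2.
\end{aligned}\tag{3.4}$$

**THEOREM 3.3.** *Let $K\ge2$ and $r$ be integers satisfying* (3.2) *with $m=N$, and let $q=2K+2$. Then Method A is correct and makes at most $r-1$ revisions on every stream. Its last stage announces the true status $\sigma$, and the points of this stage converge to some $w_*\in W^\sigma$, with*

$$\|w_t-w_*\|\le M\delta_t,\qquad M\le\max\{48l^2,\ 2f_*,\ \kappa^2\}^q.\tag{3.5}$$

*The method is silent at no more than $2\log_2M$ times altogether.*

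PROOF. Every search ends. Indeed, by (2.5), an exact solution of the consistent system lies in all its residual sets, and it satisfies (2.7) for large $k$. Within a stage the balls are nested, because $\|w_t-w_{t-1}\|+M\delta_t\le M\delta_{t-1}$. Thus revisions occur only at restarts.

The points of a stage with exponent $k$ satisfy

$$1+\|w_t\|\le2^{k+1}.\tag{3.6}$$

To see this, note that the refinement steps have total length at most $M\delta_s=\delta_\tau\le1$. Hence $\|w_t\|\le\|a\|+2^k+1$, with $a=0$ in the first stage. By induction, $\|a\|+2\le2^k$, since each exponent is at least $q$ times its predecessor.

Suppose that a stage with status $\sigma$ and exponent $k$ ends at time $\tau$, and put $a=w_{\tau-1}$. Let the next stage have status $\sigma'$, exponent $k'\ge qk$ and first point $w'$. Put

$$\beta=2^{-(q-2)k},\qquad\beta'=2^{-2k'}.$$

We claim that

$$\Lambda(G^{\sigma'})\cap(\beta',\beta)\ne\varnothing.\tag{3.7}$$

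Assume the contrary. Recall that $q\ge6$ and $2^k\ge24l^2$. By (2.6) and (3.6), the residual of $a$ in system $\sigma$ is at most

$$\alpha=12\cdot2^k\delta_\tau,$$

and the residual of $w'$ in system $\sigma'$ is at most $6\cdot2^{-(q-1)k'}\delta_\tau\le2^{-k'}\delta_\tau$.

*Case $\sigma'=\sigma$.* Here $\|w'-a\|\le2^{k'}\delta_\tau$. By (3.1), there is a point $z$ with

$$\|z-a\|\le12l^2\,2^{(q-1)k}\delta_\tau\le2^{qk}\delta_\tau$$

and residual at most $(l+1)2^{-k'}\delta_\tau\le\delta_\tau$. By (2.5), $z\in W_\tau^\sigma$. The refinement at time $\tau$ was therefore possible, which is a contradiction.

*Case $\sigma'\ne\sigma$.* If two points $x_1,x_2\ge0$ have residuals at most $\alpha_1,\alpha_2$ in different systems (2.3), then

$$1\le\alpha_1(1+\|x_2\|)+\alpha_2(1+\|x_1\|).\tag{3.8}$$

For system 1 or 3 against system 2, this follows from

$$-\alpha_2\|u\|\le\langle v,Bu\rangle\le-1+\alpha_2+\alpha_1\|v\|.$$

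For system 1 against system 3, it follows from

$$-\alpha_2\|v\|\le-\langle v,By\rangle\le-1+\alpha_2+\alpha_1\|y\|.$$

In the present case $\|w'\|\le2^{k'}$. The origin has residual at most $1$ in system $\sigma'$. Applying (3.1) to the origin and $w'$, we obtain a point $z$ with $1+\|z\|\le2l^2\,2^{(q-2)k}$ and residual at most $(l+1)2^{-k'}$. Since $\tau\ge qk+1$, we also have $\alpha\le6\cdot2^{-(q-1)k}$. Now (3.8) for $a$ and $z$ yields

$$1\le12l^2\,2^{-k}+(l+1)2^{k+1-k'}<1.$$

This proves (3.7).

Suppose that there are at least $r$ restarts, and let $k_1,\ldots,k_{r+1}$ be the first exponents. By (3.7), there are quotients of minors with absolute values $2^{-\gamma_j}$, where

$$2Kk_j<\gamma_j<2k_{j+1},\qquad j=1,\ldots,r.$$

These numbers satisfy (3.3), contrary to Lemma 3.2 with $\xi=D$.

Thus there are at most $r-1$ restarts. In the last stage the points form a Cauchy sequence, and its limit $w_*$ satisfies $\|w_t-w_*\|\le M\delta_t$. By (2.6), $w_*\in W^\sigma$, so $\sigma$ is the true status.

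It remains to estimate $M$. The first exponent satisfies $2^{k_1}\le\max\{48l^2,2f_*\}$. For consecutive exponents $k,k'$, relation (3.7) gives $2^{(q-2)k}<\kappa$. Hence $2^{qk}\le\kappa^2$ and $2^{2k}\le\kappa$.

If the inherited status is false, the search ends no later than when the test (2.7) admits an exact solution of least norm. So $2^{k'}\le\max\{2^{qk},2f_*\}$. If the inherited status is true, apply (3.1) to $a$ and an exact solution, with $\beta'=0$ and $\beta=1/\kappa$. This gives an exact solution within $l^2\kappa\alpha\le2^{2k-1}\kappa\delta_\tau$ of $a$. So $2^{k'}\le\max\{2^{qk},2^{2k}\kappa\}\le\kappa^2$. This proves (3.5).

Finally, stage $j$ is silent at $qk_j$ times. Since $k_{j+1}\ge qk_j$, the sum of these numbers is at most twice the last one, which is $\log_2M$. □

For the optimal value, only the minors of $B$ matter.

**THEOREM 3.4.** *Let $K\ge2$ and $r$ be integers satisfying* (3.2) *with $m=pn$, and let $q=4K+1$. Then Method B is correct for* (T3) *and makes at most $r-1$ revisions on every stream for solvable data.*

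PROOF. Every search ends, since $\|w_t\|\le f_*$. Let $(u,v)$ and $(u',v')$ be the points at times $t$ and $t+1$ of one refinement, in either order. Both have norm at most $R$ and residual at most $\alpha=6R\delta_t$. Therefore

$$\langle c,u\rangle\ge-\langle v',Bu\rangle-\alpha R\ge-\langle d,v'\rangle-2\alpha R\ge\langle c,u'\rangle-3\alpha R.$$

Allowing for the errors in $c_t$ and $c_{t+1}$, we find that the announced centres differ by at most $20R^2\delta_t$. This is the difference of the radii, so revisions occur only at restarts.

Let a stage with exponent $k$ end at time $\tau$, so that $W_\tau^1$ has no point of norm at most $2^{qk}$. The next exponent satisfies $k'\ge\tau>qk$. The point $(u',v')=w_{qk'}$ has norm at most $2^{k'}$. By (2.6) and $q\ge9$, its residual is at most $\alpha'=2^{-3k'}$. Put

$$\beta=2^{-(q-1)k},\qquad\beta'=2^{-4k'},\qquad\eta=l\,2^{-3k'},$$

and suppose that neither $\Lambda(B)$ nor $\Lambda(-B^T)$ meets $(\beta',\beta)$.

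Apply Lemma 3.1 to $B$ with $a=0$, $w=u'$ and $\alpha=3$. We obtain a vector $y$ such that

$$0\le y\le u',\qquad\|y\|\le3l^2/\beta,\qquad By\le d+\alpha'+\eta.$$

Moreover, $B(u'-y)\le\eta$. In rows with $(Bu')_i<0$, this follows from (i). In the other rows, $0\le(By)_i\le(Bu')_i\le2$, so it follows from (ii). Consequently,

$$\langle c,u'-y\rangle\ge-\langle v',B(u'-y)\rangle-\alpha'\|u'-y\|\ge-2^{k'}(\eta+\alpha').$$

The same argument for $-B^T$ and $v'$ gives $y'\ge0$ with

$$\|y'\|\le3l^2/\beta,\qquad-B^Ty'\le c+\alpha'+\eta,\qquad\langle d,v'-y'\rangle\ge-2^{k'}(\eta+\alpha').$$

The point $(y,y')$ has norm at most $6l^2/\beta\le2^{qk}$ and residual at most

$$\alpha'+2^{k'+1}(\eta+\alpha')\le(2l+3)2^{-2k'}\le2^{-k'}\le\delta_\tau.$$

By (2.5), it belongs to $W_\tau^1$, which is a contradiction.

Hence the $j$th restart yields a quotient of minors of $B$ with absolute value $2^{-\gamma_j}$, where $4Kk_j<\gamma_j<4k_{j+1}$. By Lemma 3.2, there are at most $r-1$ restarts. The sequence $w_t$ is bounded, and by (2.6) its limit points lie in $W^1$. So the centres in the last stage tend to $\varphi_*$. □

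With the first choice in (3.4), Theorems 3.3 and 3.4 give the upper bounds of Theorem 2.1 for (T2) and (T3). For (T1), keep only the status announced by Method A. For (T4), replace its announcements with $\sigma\ne1$ by silence.

PROOF OF THE UPPER BOUNDS IN THEOREM 2.2. Take finitely many polynomials on $R^m$ and put $Z_0=R^m$. Given a closed semialgebraic set $Z_k$, divide it into pieces $S$ according to the signs of the polynomials. Let $Z_{k+1}$ be the closure of the union of the sets $\overline S\setminus S$.

For every nonempty semialgebraic set $S$, we have $\dim(\overline S\setminus S)<\dim S=\dim\overline S$ [3, Section 2.8]. Hence $Z_{m+1}=\varnothing$. A point of $Z_k\setminus Z_{k+1}$ lies in the closure of no piece other than its own. The signs are therefore locally constant on each of these $m+1$ sets.

For (a), apply this construction to the minors of $B$, with $m=pn$, and classify solvable data by their matrices. Both (2.1) and (2.2) have optimal vertices. Cramer's rule expresses their coordinates as polynomials in $D$ divided by nonzero minors of $B$. Within a class, these minors are locally bounded away from zero. So $f_*$ is locally bounded.

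For (b), use the minors of $[G^1,h^1]$, with $m=N$. Every vertex of $W^1$ is obtained from a nonsingular square submatrix of $G^1$, possibly empty, by solving the corresponding equations with the other variables set to zero. The signs of the minors determine which submatrices give points of $W^1$. Choose the first such submatrix in a fixed order. Within a class this choice is locally constant, so the resulting point is continuous. □

## 4. Model problem 1

In the model problems we put $A=-B$ and $b=-d$, so that (2.1) and (2.2) become

$$\langle c,u\rangle\to\inf,\quad Au\ge b,\ u\ge0;\qquad\quad\langle b,v\rangle\to\sup,\quad A^Tv\le c,\ v\ge0.\tag{4.1}$$

Fix a task, data $D$ and a correct answer $x$ for $D$. A *move against* $x$ is a family of admitted data $D(\varepsilon)$ that tends to $D$ as $\varepsilon\downarrow0$ and has the following property. For some $\eta>0$ and all small $\varepsilon$, no correct answer for $D(\varepsilon)$ lies within distance $\eta$ of $x$. A move is completed by fixing a small value of $\varepsilon$. Each move has its own $\varepsilon$.

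**LEMMA 4.1.** *Suppose that $k$ successive moves can be made from some data $D^0$, whatever correct answers are named and whatever sufficiently small values of $\varepsilon$ are fixed. Then the degree of the task is at least $k$.*

PROOF. Fix a correct method. Suppose that we have data $D^j$ and an initial segment of a stream that satisfies (2.4) for $D^j$ with strict inequalities. For $j=0$ the segment is empty. Extend it by repeating $D^j$. The announced balls shrink to a correct answer $x^j$.

If $j<k$, make a move against $x^j$. Choose a time $t_j$, later than the given segment and all revisions on this stream, such that $E_{t_j}$ lies within distance $\eta$ of $x^j$. Fix $\varepsilon$ so small that the segment up to $t_j$ satisfies the strict inequalities for $D^{j+1}=D(\varepsilon)$, and that $E_{t_j}$ contains no correct answer for $D^{j+1}$.

On the next stream the centres converge to a point outside $E_{t_j}$, so a further revision occurs after $t_j$. The final stream therefore has at least $k$ revisions. □

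We now construct $N$ moves, each of which changes the status. Start from $D=0$, which is solvable. Each move makes one zero coefficient nonzero.

The basic block uses two rows $i,i'$ that are still zero. Assume that every row used earlier has a positive entry in column $n$. This column will never have negative entries. The earlier rows can thus be satisfied by increasing $u_n$, and they do not affect feasibility. Make the following moves.

1. Set $b_i=\varepsilon$. The constraints become inconsistent.
2. For $j=1,\ldots,n-1$, first set $A_{ij}=\varepsilon$. This restores feasibility, since $u_j$ may be large. Then set $A_{i'j}=-\varepsilon$. Row $i'$ now forces $u_1=\cdots=u_j=0$, and the constraints are inconsistent again.
3. Set $A_{in}=\varepsilon$, then $b_{i'}=\varepsilon$, then $A_{i'n}=\varepsilon$. The constraints become consistent, inconsistent and consistent in turn.

The block has $2(n+1)$ moves, and it leaves both rows with positive entries in column $n$.

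Let $p$ be even. Use $p/2$ blocks. In the first block, insert the move $c_j=-\varepsilon$ immediately after $A_{ij}=\varepsilon$, for each $j=1,\ldots,n$. Just before the inserted move, the objective vanishes on the nonempty feasible set. Just after it, the problem is unbounded in the direction of $u_j$. So these moves also change the status. Table 1 shows the case $p=n=2$.

TABLE 1. Successive statuses: solvable (S), infeasible (I) and unbounded (U).

| Move | start | $b_1>0$ | $A_{11}>0$ | $c_1<0$ | $A_{21}<0$ | $A_{12}>0$ | $c_2<0$ | $b_2>0$ | $A_{22}>0$ |
|---|---|---|---|---|---|---|---|---|---|
| Status | S | I | S | U | I | S | U | I | U |

Let $p$ be odd. For $j=1,\ldots,n-1$, set $c_j=-\varepsilon$ and then $A_{1j}=-\varepsilon$. The problem is alternately unbounded and solvable. Next set $c_n=-\varepsilon$, then $b_1=\varepsilon$, then $A_{1n}=\varepsilon$. It becomes unbounded, infeasible and unbounded in turn. Treat the other $p-1$ rows by basic blocks.

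In both cases there are $n+p(n+1)=N$ moves. By Lemma 4.1, tasks (T1) and (T2) have degree at least $N$.

## 5. Model problem 2

From now on, all problems (4.1) are feasible and have $c\ge0$, so they are solvable. Call a family $D(\varepsilon)\to D$ a *jump* if

$$\liminf_{\varepsilon\downarrow0}|\varphi_*(D(\varepsilon))-\varphi_*(D)|>0.$$

Every jump satisfies

$$f_*(D(\varepsilon))\to\infty.\tag{5.1}$$

Otherwise a subsequence of primal–dual solutions would converge to a primal–dual solution for $D$, and the optimal values would converge to $\varphi_*(D)$ along it. Thus a jump is a move against every answer in (T3) and in (T4).

We construct $pn$ successive jumps. Start with $c_1=1$ and all other coefficients zero. For $i=1,\ldots,p$, set $A_{i1}=\varepsilon^2$ and $b_i=\varepsilon$ in one move. The value becomes $1/\varepsilon$, so these are $p$ jumps.

After column $j$ has been filled, we maintain the following properties, which hold for $j=1$.

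- The vector $b$, the first $j$ columns and their costs are positive. The other columns and costs are zero.
- The dual feasible set is the simplex $\Sigma_j=\{v\ge0\mid\sum_iA_{ij}v_i\le c_j\}$.
- The values $\theta_i=c_jb_i/A_{ij}$ of the dual objective at the nonzero vertices of $\Sigma_j$ are distinct.

If $j<n$, renumber the rows so that $\theta_1>\cdots>\theta_p$. For $i=1,\ldots,p-1$, set $A_{i,j+1}=\varepsilon$. Since $c_{j+1}=0$, the new dual constraint forces $v_1=\cdots=v_i=0$. The value jumps from $\theta_i$ to $\theta_{i+1}$.

Finally, set $A_{p,j+1}=\varepsilon$ and $c_{j+1}=\varepsilon^2$ in one move. As $\varepsilon\downarrow0$, the simplex $\Sigma_{j+1}$ shrinks to the origin. For small $\varepsilon$ it is contained in $\Sigma_j$, and the value tends to $0\ne\theta_p$. The new ratios $b_i/A_{i,j+1}$ are distinct if each $\varepsilon$ is small enough. The three properties are thus restored after $p$ jumps. Table 2 gives an example with the original row numbers.

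TABLE 2. Optimal values for $p=2$, $n=3$, with each $\varepsilon_j$ sufficiently small in terms of the previous ones.

| Move | New coefficients | $\varphi_*$ |
|---|---|---|
| start | $c_1=1$ | $0$ |
| 1 | $A_{11}=\varepsilon_1^2,\ b_1=\varepsilon_1$ | $1/\varepsilon_1$ |
| 2 | $A_{21}=\varepsilon_2^2,\ b_2=\varepsilon_2$ | $1/\varepsilon_2$ |
| 3 | $A_{22}=\varepsilon_3$ | $1/\varepsilon_1$ |
| 4 | $A_{12}=\varepsilon_4,\ c_2=\varepsilon_4^2$ | $\varepsilon_1\varepsilon_4$ |
| 5 | $A_{13}=\varepsilon_5$ | $\varepsilon_2\varepsilon_4^2/\varepsilon_3$ |
| 6 | $A_{23}=\varepsilon_6,\ c_3=\varepsilon_6^2$ | $\varepsilon_2\varepsilon_6$ |

By Lemma 4.1, tasks (T3) and (T4) have degree at least $pn$.

PROOF OF THE LOWER BOUNDS IN THEOREM 2.2. A continuous choice of a solution makes $f_*$ locally bounded, so it suffices to prove (a). Take a covering as in (a). Let $D^0$ be the starting data above, and let $O_0=R^N$.

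Suppose that the data $D^j$ obtained after $j<pn$ jumps lie in an open set $O_j$. Choose a class $C_j$ containing $D^j$. There are an open neighbourhood $O\subseteq O_j$ of $D^j$ and a number $H$ such that $f_*\le H$ on $O\cap C_j$. Let $O_{j+1}$ consist of the data in $O$ for which $W^1$ has no point of norm at most $H$. This set is open, by compactness of the ball of radius $H$, and it is disjoint from $C_j$. By (5.1), the next jump can be completed with $D^{j+1}\in O_{j+1}$.

The sets $O_j$ decrease, so $C_j$ contains none of $D^{j+1},\ldots,D^{pn}$. The classes $C_0,\ldots,C_{pn-1}$ and a class containing $D^{pn}$ are therefore distinct. □

**REMARK 5.1.** The effect does not depend on perturbing zero coefficients. Let $p,n\ge2$, take the above problems of size $(p-1)\times(n-1)$, and halve their data. Add a variable $u_0\ge0$, write $s=u_0-\sum_{j\ge1}u_j-1$, and consider

$$\langle c,u\rangle+s+1\to\inf,\qquad s\ge0,\quad Au\ge b+s,\quad u\ge0.$$

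The minimum is attained with $s=0$, so all $(p-1)(n-1)$ jumps persist. Written in the variables $(u_0,u)$ and halved once more, this problem has all its coefficients between $1/4$ and $3/4$ in absolute value. For such data, absolute and relative errors are equivalent.

## 6. Model problem 3

It remains to obtain $N-6$ moves for (T4). Besides jumps, we use moves that break a tie against the named solution. Let $p\ge2$ and $n\ge3$. Start again with $c_1=1$ and all other coefficients zero. Throughout, $b_p=A_{p1}=0$.

*Step 1: $2p-1$ jumps.* For $i=1,\ldots,p-1$, first set $A_{i1}=b_i=\varepsilon$, which forces $u_1\ge1$ and raises the value to $1$. Then set $A_{i2}=\varepsilon$, which lowers it to $0$, since $u_2$ has zero cost. After this, set $A_{p2}=-\varepsilon$. Row $p$ forces $u_2=0$, and the value returns to $1$.

*Step 2: $p-2$ moves.* The rows $i<p$ now amount to $u_1\ge\theta_i$, where $\theta_i=b_i/A_{i1}$. At first all these numbers equal $1$. While at least two of them equal $1$, proceed as follows.

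The named dual solution has $\langle b,v\rangle=1$. By complementary slackness, $v_i>0$ for some $i<p$ with $\theta_i=1$. Decrease this $b_i$ by $\varepsilon$. The point $(1,0,\ldots,0)$ remains optimal and row $i$ becomes slack there. All new dual solutions have $v_i=0$, so this is a move against the named answer.

With sufficiently small values of $\varepsilon$, the numbers $\theta_i$ end up positive and distinct. Renumber the rows $i<p$ so that $1=\theta_1>\cdots>\theta_{p-1}$, and put $\theta_p=0$.

*Step 3: $p(n-3)$ jumps.* For each $j=3,\ldots,n-1$, set $A_{ij}=\varepsilon$ for $i=1,\ldots,p-1$ in turn. Each move lowers the value from $\theta_i$ to $\theta_{i+1}$. Then set $A_{pj}=-\varepsilon$, which forces $u_j=0$ and restores the value $1$.

*Step 4: $p-1$ jumps.* Set $A_{in}=\varepsilon$ for $i=1,\ldots,p-2$ in turn, which brings the value down to $\theta_{p-1}>0$. Then set $A_{pn}=\varepsilon$. Every row except row $p-1$ can now be satisfied at no cost by increasing $u_n$. The remaining row is

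$$\sum_{j<n}A_{p-1,j}u_j\ge b_{p-1},\tag{6.1}$$

and all its coefficients are positive. Since $c_2=0$, the value drops to $0$.

*Step 5: $n-2$ moves.* Let $J=\{j\mid2\le j\le n-1,\ c_j=0\}$. While $J\ne\varnothing$, the value is $0$, and by (6.1) the named primal solution has $u_j>0$ for some $j\in J$. Set $c_j=\varepsilon$. If $j$ was the last element of $J$, also set $A_{p-1,n}=\varepsilon$ in the same move. The value remains $0$, so all new primal solutions have $u_j=0$.

The total number of moves is

$$(2p-1)+(p-2)+p(n-3)+(p-1)+(n-2)=N-6.$$

Lemma 4.1 gives the required bound for $p\ge2$, $n\ge3$. The substitution $(B,d,c)\mapsto(-B^T,c,d)$ exchanges the primal and dual problems and covers the case $n=2$, $p\ge3$. For $p=n=2$, the bound $pn$ of Section 5 is stronger. This completes the proof of Theorem 2.1. □

## 7. Conclusion

We have determined how often error bounds for LP problems with approximate data must be revised in the worst case. The number is $pn+p+n$ for the general problem and $pn$ for the optimal value of a solvable problem (Theorem 2.1). The lower bounds hold for all methods as defined in Section 2, whatever their computational cost. The pointwise residual method with restarts attains both numbers (Theorems 3.3 and 3.4).

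For the question raised in [8], this means that a valid constant $M$ can be found from the approximate data themselves, at the price of a number of corrections that depends only on the dimensions. Our estimate (3.5) concerns the distance to an exact solution, which need not have least norm, and the method cannot in general tell that its last revision has occurred.

Two questions remain open. The degree of (T4) has been located only between $N-6$ and $N$ for $p,n\ge2$. Also, the exponent $q$ in (3.5) is $6$ with $O(N\log N)$ revisions and $8N+10$ with $2N+1$ revisions, but it is $2^{O(N\log N)}$ with $N$ revisions. We do not know whether the least number of revisions can be attained with an exponent polynomial in $N$.
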